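\documentclass[11pt]{llncs}
\usepackage{a4wide}
\usepackage{amsmath,amssymb}
\newcommand{\CM}{\mathrm{CM}}
\newcommand{\BM}{\mathrm{BM}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}

\title{How Much Can Post-Processing a Dendrogram Improve Modularity?\\A Sharp Bound and Extremal Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A hierarchical community detection algorithm classically outputs the level of its dendrogram with the largest modularity, $\CM$. Pons and Latapy proposed to combine communities from different levels, which gives a modularity $\BM\geq\CM$. We determine how large this improvement can be. First we prove that every graph and every dendrogram satisfy $\CM\geq\frac12-(1-\frac{\BM}{2})^2$. The gain is thus below $\frac34$, and $\BM\leq2-\sqrt2$ when $\CM=0$. We then show that this is the only constraint besides $0\leq\CM\leq\BM\leq1$: the Walktrap algorithm, with any fixed walk length $t\geq2$, comes arbitrarily close to every allowed pair on suitable dense graphs, whose optimal modularity is moreover close to $1$. The Girvan--Newman algorithm also comes arbitrarily close to the gain $\frac34$. The description of the possible pairs extends to the multi-scale modularity, at every scale, in the range $\CM\geq0$.
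\end{abstract}

\section{Introduction}

Many methods for finding communities in a network build a whole hierarchy of groups of vertices, and then use a quality function to extract one partition from it. This paper studies how much the result depends on the extraction step.

Let $G=(V,E)$ be an undirected graph with $n$ vertices, $m\geq1$ edges and adjacency matrix $A$. For $C\subseteq V$ we write $e(C)=\frac1{2m}\sum_{i,j\in C}A_{ij}$ for its fraction of internal edges and $a(C)=\frac1{2m}\sum_{i\in C,j\in V}A_{ij}$ for its \emph{volume}. Given $\gamma>0$, the quality of a partition $\cP$ of $V$ is
$$
Q_\gamma(\cP)=\sum_{C\in\cP}\big(e(C)-\gamma\,a(C)^2\big).
$$
The function $Q_1$ is the \emph{modularity} \cite{NG}, and $\gamma$ is the resolution parameter of \cite{RB}. The multi-scale modularity of Pons and Latapy \cite{PL} at scale $0<\alpha<1$ equals $\alpha Q_\gamma$ with $\gamma=\frac{1-\alpha}{\alpha}$.

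Hierarchical algorithms are either \emph{agglomerative}, like Walktrap \cite{Walktrap} and the greedy algorithm \cite{CNM}, or \emph{divisive}, like that of Girvan and Newman \cite{NG}. In both cases a run gives partitions $\cP_0,\dots,\cP_h$, which we call \emph{levels} and number from the finest: $\cP_0$ consists of the single vertices, each level refines the next one, and $\cP_h=\{V\}$. By a \emph{dendrogram} we mean such a sequence. Let $\Pi$ be the set of the partitions of $V$ in which each community belongs to some level. We compare
$$
\CM_\gamma=\max_{0\leq k\leq h}Q_\gamma(\cP_k)
\qquad\text{and}\qquad
\BM_\gamma=\max_{\cP\in\Pi}Q_\gamma(\cP),
$$
and omit the index when $\gamma=1$. These are the \emph{classical} and the \emph{best} modularity of \cite{PL}, where it is shown that the second can be computed with $\mathcal{O}(n)$ evaluations of the quality of a community.

It is clear that $\BM\geq\CM$. The size of the difference is assessed in \cite{PL} by experiments; in the worked example given there, the modularity goes from $0.55$ to $0.57$. Cutting a tree at several heights is also standard for decision trees \cite{CART} and in image analysis \cite{Guigues}, and new methods of this kind are still being proposed \cite{Adaptive,FOSCX}. Worst-case results on modularity, for their part, compare an algorithm with the optimum over all partitions: the greedy algorithm has no finite approximation ratio \cite{Brandes}, and semidefinite programming has additive error below $0.421$ \cite{KMM}. We know of no earlier bound on $\BM-\CM$ for general dendrograms except the trivial bound $1$, and of no proof that the difference can be large for a standard algorithm.

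\subsection*{Contribution}

We determine the closure of the set of all possible pairs $(\CM,\BM)$.

First, we prove in Section~\ref{bound} a lower bound on the classical approach which holds for every graph and every dendrogram:
\begin{equation}\label{main}
\CM\;\geq\;\frac12-\Big(1-\frac{\BM}{2}\Big)^2 .
\end{equation}
It follows that no way of selecting communities in a dendrogram can gain $\frac34$ over its best level. If no level has positive modularity, none can exceed $2-\sqrt2\approx0.586$.

Second, we show in Section~\ref{walktrap} that nothing more is true, even for Walktrap, the algorithm used in the experiments of \cite{PL}. For any fixed walk length $t\geq2$, it comes arbitrarily close to every pair satisfying (\ref{main}) and $0\leq\CM\leq\BM\leq1$. The graphs are simple, connected and dense, and their optimal modularity is close to $1$. Post-processing may thus raise the modularity from about $\frac14$ to about $1$, or from about $0$ to about $2-\sqrt2$. It may also leave it near $0$ although an almost perfect partition exists. Both results are proved for every scale, in the range $\CM_\gamma\geq0$; this condition always holds when $\gamma\leq1$.

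We finally turn to divisive algorithms in Section~\ref{gn}, where we give explicit graphs on which the gain for the Girvan--Newman algorithm tends to $\frac34$.

\section{Bounding the improvement}\label{bound}

In this section we define a region of the plane and show that it contains the pair $(\CM_\gamma,\BM_\gamma)$ whenever $\CM_\gamma\geq0$. The proof only uses that $A$ is symmetric and non-negative, so it also covers weighted graphs. Several communities may be merged between two consecutive levels.

\begin{definition}\label{region}
Let $f_\gamma(r)=\frac1{4\gamma}-r-\gamma r^2$. A pair $(c,b)$ is \textbf{admissible} for $\gamma$ if $\max(0,1-\gamma)\leq c\leq b\leq1$ and, in the case $\gamma\geq\frac12$,
$$
c\;\geq\;f_\gamma\Big(\frac{1-b}{2}\Big)=\frac{2-\big(1+\gamma(1-b)\big)^2}{4\gamma}.
$$
\end{definition}

The inequalities $1-\gamma\leq\CM_\gamma\leq\BM_\gamma\leq1$ always hold, since $Q_\gamma(\{V\})=1-\gamma$. To obtain the last condition we must control how much harm a set of edges can do to a partition. The next lemma does this when the communities also carry some additional volume $u_C$. Without additional volume, and for $\gamma=1$, it reduces to the known fact that modularity is at least $-\frac12$ \cite{Brandes}.

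\begin{lemma}\label{harm}
Let $A'$ be a symmetric non-negative matrix indexed by a set $D$. Define $e'$ and $a'$ from $A'$ as $e$ and $a$ are defined from $A$, with the same factor $\frac1{2m}$, and put $a'(D)=2w$. Let $\cP$ be a partition of $D$, and let $(u_C)_{C\in\cP}$ be non-negative numbers with sum $u$. If $\gamma(u+w)\leq1$, then
$$
\sum_{C\in\cP}\Big(e'(C)-\gamma\big(u_C+a'(C)\big)^2\Big)\;\geq\;-\gamma\Big(\sum_{C\in\cP}u_C^2+2uw+2w^2\Big).
$$
\end{lemma}
\begin{proof}
Let $\delta=\max(0,\max_Ca'(C)-w)$, so that $0\leq\delta\leq w$. The weight $a'(C)-e'(C)$ between $C$ and its complement is at most $a'(D\setminus C)=2w-a'(C)$. Hence $e'(C)\geq2(a'(C)-w)$, and $\sum_Ce'(C)\geq2\delta$.

We have $\sum_Cu_Ca'(C)\leq u(w+\delta)$. We also have $\sum_Ca'(C)^2\leq2w^2+2\delta^2$: if $\delta=0$ then every $a'(C)$ is at most $w$, and otherwise one of them is $w+\delta$ while the others add up to $w-\delta$. Therefore
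$$
\sum_C\big(u_C+a'(C)\big)^2\leq\sum_Cu_C^2+2uw+2w^2+2\delta(u+w),
$$
and we conclude with $2\gamma\delta(u+w)\leq2\delta$.
\qed\end{proof}

\begin{theorem}\label{th:bound}
For every graph, every dendrogram and every $\gamma\geq\frac12$,
$$
\max(\CM_\gamma,0)\;\geq\;f_\gamma\Big(\frac{1-\BM_\gamma}{2}\Big).
$$
Consequently, for every $\gamma>0$, the pair $(\CM_\gamma,\BM_\gamma)$ is admissible whenever $\CM_\gamma\geq0$.
\end{theorem}
\begin{proof}
Let $\cB\in\Pi$ maximize $Q_\gamma$, and call its communities \emph{blocks}. Write $A=A_{in}+A_{out}$, where $A_{in}$ keeps the entries whose two indices lie in the same block. This gives decompositions $e=e_{in}+e_{out}$ and $a=a_{in}+a_{out}$. Put
$$
s=\frac{a_{out}(V)}{2},\qquad p=\sum_{B\in\cB}a(B)^2,\qquad r=s+\frac{\gamma p}{2},\qquad u=\frac1{2\gamma}-s.
$$
Then $\sum_Be(B)=1-2s$ and $\BM_\gamma=1-2r$. As $\CM_\gamma\geq1-\gamma$, we may assume that $f_\gamma(r)>\max(0,1-\gamma)$. We must then find a level of quality at least $f_\gamma(r)$.

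From $f_\gamma(r)>0$ we get $r<\frac1{4\gamma}$. Thus $u>0$ and $\gamma^2p<\frac12$, so that $\gamma a(B)<1$ for every block. Moreover $f_\gamma$ decreases on $[0,\infty)$, and $s_0=1-\frac1{2\gamma}\geq0$ satisfies $f_\gamma(s_0)=\frac1{2\gamma}-\gamma\leq1-\gamma$. Hence $s\leq r<s_0$, which gives $u<1-2s$.

\emph{Choice of the level.} Say that a block is \emph{formed} at a level if it is included in a community of this level. Since the levels are nested and each block belongs to one of them, a block is itself a community of the first level at which it is formed. At earlier levels it is a union of communities. Let $\cP$ be the first level at which the formed blocks satisfy $\sum e(B)\geq u$. It exists because $u<1-2s$. We give to each $C\in\cP$ a number $u_C$, according to three cases.
\begin{enumerate}
\item If $C$ is a union of blocks formed before $\cP$, then $u_C=e_{in}(C)=a_{in}(C)$.
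\item If $C$ is a block first formed at $\cP$, then $u_C$ is chosen in $[0,e(C)]$.
\item If $C$ lies in a block that is not yet formed, then $u_C=0$.
\end{enumerate}
By definition of $\cP$, the choices in the second case can be made so that $\sum_Cu_C=u$.

\emph{Edges inside the blocks.} Let us compare
$$
T(C)=e_{in}(C)-\gamma a(C)^2\qquad\text{and}\qquad T'(C)=u_C-\gamma\big(u_C+a_{out}(C)\big)^2 .
$$
In the first case $T(C)=T'(C)$. In the second case let $z=u_C+a_{out}(C)\leq a(C)$. The function $x\mapsto x-\frac\gamma2x^2$ increases on $[0,\frac1\gamma]$, so $a(C)-\frac\gamma2a(C)^2\geq z-\gamma z^2$. Subtracting $a_{out}(C)$ from both sides gives $T(C)\geq T'(C)-\frac\gamma2a(C)^2$.

For the third case, consider a block $B$ that is not yet formed. We apply Lemma~\ref{harm} to the restriction of $A$ to $B$ and to the communities of $\cP$ inside $B$, with additional volumes $a_{out}(C)$. Here $2w=e(B)$, and the hypothesis holds because $\gamma a(B)<1$. We obtain
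$$
\sum_{C\subseteq B}T(C)\;\geq\;\sum_{C\subseteq B}T'(C)-\gamma\Big(a_{out}(B)e(B)+\frac{e(B)^2}{2}\Big)\;\geq\;\sum_{C\subseteq B}T'(C)-\frac\gamma2a(B)^2 .
$$
Each block is charged at most once, so $\sum_{C\in\cP}T(C)\geq\sum_{C\in\cP}T'(C)-\frac{\gamma p}2$. In other words,
$$
Q_\gamma(\cP)\;\geq\;u+\sum_{C\in\cP}\Big(e_{out}(C)-\gamma\big(u_C+a_{out}(C)\big)^2\Big)-\frac{\gamma p}{2}.
$$

\emph{Edges between the blocks.} We apply Lemma~\ref{harm} again, now to $A_{out}$, to $\cP$ and to the numbers $u_C$. Here $w=s$ and $\gamma(u+s)=\frac12$. As $\sum_Cu_C^2\leq u^2$, we get
$$
Q_\gamma(\cP)\;\geq\;u-\gamma(u+s)^2-\gamma s^2-\frac{\gamma p}2\;=\;\frac1{4\gamma}-r-\gamma s^2\;\geq\;f_\gamma(r),
$$
which is the required inequality.
\qed\end{proof}

\begin{corollary}
Every graph and every dendrogram satisfy (\ref{main}). In particular $\BM-\CM<\frac34$, and $\BM\leq2-\sqrt{2-4\,\CM}$ when $\CM\leq\frac14$.
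\end{corollary}
\begin{proof}
For $\gamma=1$ we have $\CM\geq0$, so Theorem~\ref{th:bound} is exactly (\ref{main}). Solving for $\BM$ gives the last claim. With $r=\frac{1-\BM}{2}\in(0,\frac12]$, we get $\BM-\CM\leq1-2r-f_1(r)=\frac34-r(1-r)$.
\qed\end{proof}

One could hope that actual algorithms stay far from this bound. The greedy algorithm, which always performs the merge that most increases the modularity, even has $\BM=\CM$. Indeed, as observed in \cite{CNM}, once no merge increases the modularity no later merge does. One level therefore collects all the positive increments and no negative one, while any partition of $\Pi$ collects a subset of the increments. The next two sections show that other standard algorithms behave very differently.

\section{Reaching the bound with an agglomerative algorithm}\label{walktrap}

We show in this section that Walktrap comes arbitrarily close to every admissible pair. Let us recall its definition \cite{Walktrap}. A loop is added to each vertex; let $d(v)$ be the resulting degrees and $P$ the transition matrix of the random walk. Given a walk length $t$, each vertex $x$ is represented by the vector $\psi_t(x)=\big(P^t_{xv}/\sqrt{d(v)}\big)_{v\in V}$, and each community $C$ by the mean $\psi_t(C)$ of the vectors of its vertices. Starting from single vertices, the algorithm repeatedly merges two adjacent communities that minimize Ward's cost
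$$
\Delta(C,C')=\frac{|C||C'|}{|C|+|C'|}\,\big\|\psi_t(C)-\psi_t(C')\big\|^2 .
$$
Ties may be broken arbitrarily. We always evaluate $Q_\gamma$ on the graph without the loops.

It is known that Ward's method recovers well separated clusters \cite{GRS}, and that clusters of unequal sizes or weights can mislead it \cite{BLG,GRS}. We use both ideas. What makes them effective here is that $\Delta$ weighs a community by its number of vertices, whereas $Q_\gamma$ weighs it by its volume. We can therefore dictate the order of the merges without changing the volumes.

\subsection{A family of graphs}

The graphs have $2k+2$ \emph{classes} of vertices: $L_1,R_1,\dots,L_k,R_k$, $Y$ and $Z$. The sets $B_j=L_j\cup R_j$ are the \emph{blocks}, and each block is declared either \emph{kept} or \emph{torn}. A \emph{schedule} is an ordering $X_1,\dots,X_{2k}$ of the classes of the blocks in which each $L_j$ comes before $R_j$. We complete it with $X_{2k+1}=Y$ and $X_{2k+2}=Z$.

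Given a schedule, we set $|X_i|=M^iN$, where $M$ is a large absolute integer constant and $N$ tends to infinity. The classes $L_j$ and $R_j$ are \emph{partners} of each other, while $Y$ and $Z$ are their own partners. We write $\bar X$ for the partner of $X$. Let $\omega_Y=2$, $\omega_Z=4$ and $\omega_X=1$ for the other classes. Each possible edge between $X$ and $\bar X$ is drawn independently with probability
$$
p_X=\frac{\omega_XN^2}{|X||\bar X|},
$$
which does not depend on $N$. We then add the following \emph{extra} edges, if they are absent:
\begin{itemize}
\item a spanning path in each class, and one edge between $Y$ and $Z$;
\item for each kept block, one edge between $R_j$ and $Y$;
\item for each torn block, one edge between $L_j$ and $Y$ and one between $R_j$ and $Z$.
\end{itemize}
The graph is simple and connected. In this section, $o(\cdot)$ refers to $N\to\infty$ with $k$, $M$ and $t$ fixed.

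In the random part of the graph, the degree of a vertex and the number of common neighbors of two vertices of the same class are binomial variables of mean $\Theta(N)$. By the Chernoff bound and a union bound, with probability tending to $1$ they are all within a factor $1+o(1)$ of their means. We fix such a graph for each large $N$. A vertex has a bounded number of extra edges, so the vertices of $X$ have degree $(1+o(1))\,\omega_XN^2/|X|$, and
\begin{equation}\label{volumes}
a(X)=\frac{\omega_X}{2k+6}+o(1).
\end{equation}
The extra edges make up a fraction $o(1)$ of all edges.

\subsection{The dendrogram found by Walktrap}

\begin{lemma}\label{geometry}
Let $t\geq2$. There are pairwise orthogonal vectors $g_X$, one for each class, such that $\|g_X\|^2=1/\omega_X+o(1)$ and $\|N\psi_t(x)-g_X\|=o(1)$ uniformly for $x\in X$.
\end{lemma}
\begin{proof}
Suppose first that $t=2$. Let $g_X$ have the entries $N/(|X|\sqrt{d(v)})$ for $v\in X$, and zero elsewhere. These vectors are orthogonal and have the stated norms. For distinct $x,v\in X$, counting common neighbors gives
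$$
P^2_{xv}=(1+o(1))\frac{p_X^2|\bar X|}{p_X|\bar X|\cdot p_X|X|}=\frac{1+o(1)}{|X|}.
$$
We also have $P^2_{xx}=\mathcal{O}(1/N)$. If $v\notin X$, a walk of length two from $x$ to $v$ uses an extra edge or a loop. There are $\mathcal{O}(1)$ such walks, so $P^2_{xv}=\mathcal{O}(1/N^2)$. All degrees being $\Theta(N)$, these last two kinds of entries contribute $\mathcal{O}(1/N)$ to $\|N\psi_2(x)-g_X\|^2$. This proves the case $t=2$.

Now $\psi_{t+1}(x)$ is the mean of $\psi_t$ over the neighbors of $x$, and all but $\mathcal{O}(1)$ of them lie in $\bar X$. The statement thus passes from $t$ to $t+1$ by exchanging $g_X$ and $g_{\bar X}$, since $\omega_X=\omega_{\bar X}$.
\qed\end{proof}

\begin{lemma}\label{run}
Let $t\geq2$, and let $M$ and then $N$ be large enough. Walktrap first merges communities inside the classes, until the communities are exactly the classes. It then performs one merge for each of $X_1,\dots,X_{2k}$, in this order:
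\begin{itemize}
\item if $B_j$ is kept, the merge for $L_j$ creates $B_j$, and the merge for $R_j$ adds $B_j$ to the community of $Y$;
\item if $B_j$ is torn, the merge for $L_j$ adds $L_j$ to the community of $Y$, and the merge for $R_j$ adds $R_j$ to the community of $Z$.
\end{itemize}
The last merge unites the communities of $Y$ and $Z$.
\end{lemma}
\begin{proof}
We multiply all costs by $N^2$. Note that the factor $\frac{|C||C'|}{|C|+|C'|}$ lies between $\frac12\min(|C|,|C'|)$ and $\min(|C|,|C'|)$.

Suppose that every community lies in a class and that some class is not yet a community. Consider $C$ and $C'$ in different classes, with $|C|\leq|C'|$. By Lemma~\ref{geometry}, merging them costs at least $|C|/4$. If $C$ is not a whole class, the spanning path makes it adjacent to another community of its class, and this merge costs $o(|C|)$. If $C$ is a whole class then $|C|\geq N$, while a merge of cost $o(N)$ is available in an unfinished class. So $C$ and $C'$ are not merged, which proves the first claim.

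We continue by induction on $i$. Just before the merge for $X_i$, each community contains exactly one class $X_l$ with $l\geq i$, which we call its \emph{leader}. Its other classes have at most $|X_l|/(M-1)$ vertices in total. By Lemma~\ref{geometry}, merging two communities with leaders $X_l$ and $X_{l'}$, $l<l'$, costs
$$
\big(1+\mathcal{O}(1/M)+o(1)\big)\,M^lN\Big(\frac1{\omega_{X_l}}+\frac1{\omega_{X_{l'}}}\Big),
$$
where the implied constant is absolute. The last factor belongs to $\{\frac34,\frac54,\frac32,2\}$. For $M$ large, the algorithm therefore merges the community of $X_i$ with an adjacent community whose leader has the largest $\omega$.

If $B_j$ is kept, the only neighbor of $L_j$ is $R_j$, and later the only neighbor of $B_j$ is the community of $Y$. If $B_j$ is torn, the neighbors of $L_j$ are $R_j$ and the community of $Y$, and the latter is chosen. When the turn of $R_j$ comes, its neighbors are the communities of $Y$ and $Z$, and again the latter is chosen.
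\qed\end{proof}

\subsection{The possible pairs}

It remains to choose the schedule. The worst one tears blocks first, which creates two communities of some volume $r$ with almost no internal edges. One of them then absorbs each kept block as soon as it is formed.

\begin{theorem}\label{th:walktrap}
Let $t\geq2$, $\gamma>0$, $\varepsilon>0$, and let $(c,b)$ be admissible for $\gamma$. There is a connected simple graph that has a partition of quality $Q_\gamma\geq1-\varepsilon$, and on which every run of Walktrap with walk length $t$ satisfies
$$
|\CM_\gamma-c|\leq\varepsilon\qquad\text{and}\qquad|\BM_\gamma-b|\leq\varepsilon .
$$
\end{theorem}
\begin{proof}
Declare $\lfloor bk\rfloor$ blocks kept and the others torn, and put $r=\frac{1-b}{2}$. We take $N$ so large that, for all schedules, the $o(1)$ errors are absorbed in the terms $\mathcal{O}(1/k)$ below. The constants in these terms depend only on $\gamma$.

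By (\ref{volumes}), the partition $\{B_1,\dots,B_k,Y,Z\}$ has quality $1-\mathcal{O}(1/k)$. By Lemma~\ref{run}, the kept blocks and the remaining classes form a partition of $\Pi$, of quality $b+\mathcal{O}(1/k)$. On the other hand, no community of the dendrogram except $V$ contains an edge between the two classes of a torn block, and $Q_\gamma(\{V\})=1-\gamma\leq b$. Hence $\BM_\gamma=b+\mathcal{O}(1/k)$ for every schedule.

For $0\leq i\leq2k$, consider the level reached after the merges for $X_1,\dots,X_i$. Let $k\xi_i$ be the number of kept blocks already formed. Let $2k\eta_i$ and $2k\zeta_i$ be the numbers of classes added to $Y$ and to $Z$. All the other communities have volume $\mathcal{O}(1/k)$, so this level has quality $\xi_i-\gamma\eta_i^2-\gamma\zeta_i^2+\mathcal{O}(1/k)$. The levels before $i=0$ refine the classes and have quality at most $\mathcal{O}(1/k)$. Since $\xi_0=\eta_0=\zeta_0=0$, we obtain $\CM_\gamma=\kappa+\mathcal{O}(1/k)$, where
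$$
\kappa=\max\Big(1-\gamma,\ \max_{0\leq i\leq2k}\big(\xi_i-\gamma\eta_i^2-\gamma\zeta_i^2\big)\Big)
$$
depends only on the schedule.

Consider a first schedule that starts with all the classes of the torn blocks, and in which $R_j$ immediately follows $L_j$ for each kept block. While blocks are torn we have $\xi_i=0$. Afterwards $\eta_i=\xi_i+r+\mathcal{O}(1/k)$ and $\zeta_i=r+\mathcal{O}(1/k)$. The maximum of $\xi-\gamma(\xi+r)^2-\gamma r^2$ over all real $\xi$ is $f_\gamma(r)$. If $\gamma<\frac12$ and $0\leq\xi\leq1$, this expression is also at most $\xi-\gamma\xi^2\leq1-\gamma$. In both cases admissibility gives $\kappa\leq c+\mathcal{O}(1/k)$.

Consider a second schedule that starts with the classes $L_j$ of all the kept blocks. It has $\kappa\geq b-\frac1k\geq c-\frac1k$.

One can go from the first schedule to the second through schedules, by repeatedly swapping two consecutive classes that the second one orders the other way. The triple $(\xi_i,\eta_i,\zeta_i)$ depends only on the set $\{X_1,\dots,X_i\}$. A swap replaces one class in one of these sets, so it changes $\kappa$ by $\mathcal{O}(1/k)$. Some schedule therefore has $\kappa=c+\mathcal{O}(1/k)$, and it suffices to take $k$ large.
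\qed\end{proof}

By Theorems~\ref{th:bound} and~\ref{th:walktrap}, the admissible region is exactly the closure of the set of pairs $(\CM_\gamma,\BM_\gamma)$ with $\CM_\gamma\geq0$. This holds whether one allows all dendrograms or only those of Walktrap with a given $t\geq2$. The same graphs show that changing the scale does not always help.

\begin{corollary}
For every $t\geq2$ and $\varepsilon>0$, there is a connected simple graph with a partition $\cP$ such that, simultaneously for all $\gamma>0$, we have $Q_\gamma(\cP)\geq1-(1+\gamma)\varepsilon$ while every run of Walktrap with walk length $t$ has $\BM_\gamma\leq\max(\varepsilon,1-\gamma)$.
\end{corollary}
\begin{proof}
Declare all blocks torn, and take $k$ and then $N$ large. By Lemma~\ref{run}, every partition of $\Pi$ other than $\{V\}$ has $\sum_Ce(C)\leq\varepsilon$. The partition $\cP=\{B_1,\dots,B_k,Y,Z\}$ has $\sum_Ce(C)\geq1-\varepsilon$ and $\sum_Ca(C)^2\leq\varepsilon$.
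\qed\end{proof}

\section{Reaching the largest gain with a divisive algorithm}\label{gn}

We now consider the algorithm for which the choice of a level by modularity was introduced \cite{NG}. The \emph{load} (or betweenness) of an edge is the sum, over the unordered pairs of vertices of its component, of the fraction of their shortest paths that use this edge. The Girvan--Newman algorithm repeatedly deletes an edge of maximum load and recomputes the loads. Its levels are the successive partitions into connected components, and their quality is evaluated on the original graph.

We build a graph from which the algorithm detaches blocks one at a time, destroying each of them before it detaches the next. Fix $k$, let $M$ be a large multiple of $100$, and put $M_j=M^{2^j}$ for $0\leq j\leq k$ and $N=M_k$. In this section, $o(\cdot)$ refers to $M\to\infty$.

Let $G_0$ be a clique on $N$ vertices, and let $K$ be a set of $N/100$ of them. For $1\leq j\leq k$, the block $B_j=S_j\cup U_j$ consists of a clique $S_j$ of size $N/M_j$, completely joined to an independent set $U_j$ of size $NM_j$. The graph $G_j$ is obtained from $G_{j-1}$ by adding $B_j$ and all the edges between $S_j$ and $K$, which we call the \emph{links} of $B_j$. We write $|G_j|$ for its number of vertices. Each block has $(1+o(1))N^2$ internal edges and $o(N^2)$ links.

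\begin{lemma}\label{links}
Let $M$ be large enough and $1\leq j\leq k$. Delete from $G_j$ some links of $B_j$, leaving a non-empty set $F$ of them. Then every edge of maximum load belongs to $F$. Moreover, all loads in $G_j$ itself are at most $M_j^3$.
\end{lemma}
\begin{proof}
We use induction on $j$, noting that all loads in $G_0$ are $1\leq M_0^3$. We write $B,S,U$ for $B_j,S_j,U_j$ and $W$ for the set of vertices of $G_{j-1}$ outside $K$. A link now means an element of $F$. Let $\lambda$ be the maximum load of a link. Every path from $B$ to $G_{j-1}$ uses a link, so
\begin{equation}\label{lambda}
\lambda\;\geq\;\frac{|B||G_{j-1}|}{|F|}\;\geq\;\frac{|U|\,N}{|S||K|}\;=\;100M_j^2 .
\end{equation}

As $S$ and $K$ are cliques, a shortest path uses at most one link. Two vertices on the same side are thus joined only by shortest paths of that side. Such pairs contribute at most $M_{j-1}^3\leq M_j^2$ to the load of an edge of $G_{j-1}$, and at most $1+|U|/|S|\leq2M_j^2$ to the load of an edge of $B$. In both cases this is at most $\lambda/50$.

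Now let $x\in B$ and $y\in G_{j-1}$, and draw a shortest path between them uniformly. The vertex $x$ is adjacent to all of $S\setminus\{x\}$. If $y\in K$, it is adjacent to all of $K\setminus\{y\}$. If $y\in W$, it has the same distance and the same number of shortest paths to every vertex of $K$. It follows that \emph{the link of the path is uniform among the links having the largest number of ends in $\{x,y\}$}.

Let $d_F(z)$ be the number of links at $z$, and let $vw$ be a link with $v\in S$ and $w\in K$. The pairs $(x,w)$ with $x\in U$ show that $\lambda\geq|U|/d_F(w)$. The pairs $(v,y)$ with $y\in W$ show that $\lambda\geq|W|/d_F(v)$. For a fixed $x\neq v$, the pair $(x,y)$ uses $vw$ with probability at most $1/d_F(w)$ if $y=w$, and at most $1/|F|$ otherwise. With (\ref{lambda}), this gives
\begin{equation}\label{fromx}
\sum_y\Pr[(x,y)\text{ uses }vw]\;\leq\;\frac1{d_F(w)}+\frac{|G_{j-1}|}{|F|}\;\leq\;\frac{2\lambda}{|U|}.
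\end{equation}
In the same way, for a fixed $y\neq w$,
\begin{equation}\label{toy}
\sum_x\Pr[(x,y)\text{ uses }vw]\;\leq\;\frac1{d_F(v)}+\frac{|B|}{|F|}\;\leq\;\frac{2\lambda}{|W|}.
\end{equation}

An edge of $B$ can only be the first edge $xv$ of such a path, and it is then followed by one of the at most $|K|$ links at $v$. Counting both orientations, (\ref{fromx}) shows that these paths give it a load of at most $4\lambda|K|/|U|=o(\lambda)$.

For the edges of $G_{j-1}$, fix $y$ and $w\in K\setminus\{y\}$. By (\ref{toy}), the paths to $y$ that enter $G_{j-1}$ at $w$ have total weight at most $\mu=2\lambda|S|/|W|$. If $y\in U_i$ for some $i<j$, they end with $w,z,y$ where $z$ is uniform in $S_i$. Otherwise they end with the edge $wy$. A given edge thus receives at most $2\mu$ in the role of $wy$, at most $\mu|U_i|/|S_i|$ in the role of $wz$, and at most $\mu|K|/|S_i|$ in the role of $zy$. All three are $o(\lambda)$, because $|U_i|\leq|W|$, $|K|\leq|W|$, $|S|=o(|W|)$ and $|S|/|S_i|\leq1/M$.

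Every edge outside $F$ therefore has load at most $\lambda/50+o(\lambda)<\lambda$. Finally, when no link is deleted, all links have the same load by symmetry. This load is $|B||G_{j-1}|/(|S||K|)\leq400M_j^2M_{j-1}\leq M_j^3$.
\qed\end{proof}

\begin{theorem}\label{th:gn}
Fix $\gamma\geq\frac12$. For every $0<\varepsilon<1$ there is a connected simple graph of average degree $\mathcal{O}(1/\varepsilon)$ on which every run of the Girvan--Newman algorithm satisfies $\CM_\gamma\leq\frac1{4\gamma}+\varepsilon$ and $\BM_\gamma\geq1-\varepsilon$.
\end{theorem}
\begin{proof}
We run the algorithm on $G_k$, which has at least $N^2$ vertices and $(k+\frac12+o(1))N^2$ edges. The loads in a component depend only on this component. By Lemma~\ref{links}, when $G_j$ is a component with all its edges, the algorithm deletes in it only links of $B_j$ until $B_j$ and $G_{j-1}$ are separated. Hence $B_k,\dots,B_1$ and $G_0$ are all communities of the dendrogram. They contain all but a fraction $o(1)$ of the edges and have volumes at most $\frac1k+o(1)$, so $\BM_\gamma\geq1-\frac\gamma k-o(1)$.

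Consider the moment when the first edge of $G_{j-1}$ is deleted. The block $B_j$ is already detached, and no edge has load above $M_{j-1}^3$. Let $C\subseteq B_j$ be a component. Every edge of $B_j$ has an end in $S_j$, so $C$ has at most $|C||S_j|$ edges. Their loads add up to at least $|C|(|C|-1)/2$. Therefore
$$
|C|\;\leq\;1+2|S_j|M_{j-1}^3\;=\;1+\frac{2|U_j|}{M_{j-1}} .
$$
From this moment on, the components inside $B_j$ contain at most $|S_j|\max_C|C|=o(N^2)$ edges of the original graph. Let us then say that $B_j$ is \emph{destroyed}.

At a level where $G_0$ is split, all blocks are destroyed and the quality is at most $\frac1k+o(1)$. At any other level some $G_j$ is a community, and all the blocks $B_i$ with $i>j+1$ are destroyed. If $z$ is the volume of $G_j$, the quality is then at most
$$
z-\gamma z^2+\frac1k+o(1)\;\leq\;\frac1{4\gamma}+\frac1k+o(1),
$$
where the term $\frac1k$ accounts for the edges of $B_{j+1}$, if this block exists. We take $k=\lceil2(1+\gamma)/\varepsilon\rceil$ and $M$ large.
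\qed\end{proof}

\section{Conclusion}

We have determined the worst-case relation between the best level of a dendrogram and the best partition that it contains, for the modularity and, when the best level has non-negative quality, for every scale of the multi-scale modularity. The supremum of the modularity gained by the post-processing of Pons and Latapy is $\frac34$. It is the same for arbitrary dendrograms, for Walktrap with any fixed $t\geq2$ and for the Girvan--Newman algorithm, whereas it is $0$ for the greedy algorithm.

Two questions remain open. Our extremal graphs are large and have very unequal degrees, and we do not know the largest gain for these two algorithms on regular graphs. Moreover, for the Girvan--Newman algorithm we only reached the corner $(\frac14,1)$ of the admissible region, and we do not know whether it approaches the rest of the curve (\ref{main}).

\end{document}
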